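# A short proof of the sharp TensorSketch bound for step-resolved data attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaissis et al. (2026) estimate the influence of training data on looped transformers from sketched gradients. Their main guarantee is that the estimate is unbiased and has the optimal variance factor $6/m+4/m^2$ for even sketch dimension $m$. Their proof splits an eight-index fourth-moment sum into nine cases. We replace that calculation by one application of Pythagoras' theorem, adapting a grouping of terms that Braverman et al. (2010) used for sketches with a single bucket. The argument is self-contained and keeps the original independence assumptions. It recovers the bound, its optimality and the exact variance formula, and it extends to odd $m$ and to tensors of any order.

## 1 Introduction

Gradient-based data attribution compares training and test examples through inner products of their gradients (Pruthi et al., 2020). For large models these gradients must be compressed. The Step-Decomposed Influence (SDI) method of Kaissis et al. (2026) does this with CountSketch (Charikar et al., 2002) and TensorSketch (Pagh, 2013; Pham & Pagh, 2025). Their main theoretical result, Lemma 1, bounds the resulting error. It rests on their Lemma 4, which lowers the variance factor of TensorSketch for matrices from $8/m$ to $6/m+4/m^2$ and shows that this value is optimal.

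**Why another proof?** The only proof of this constant that we know is the original one. It squares the error and enumerates the nine index patterns that survive the expectation. It then evaluates their contributions as matrix expressions and recombines these, using a cancellation between positive and negative terms to reach the bound.

The enumeration is unnecessary if terms carrying the same random sign are collected *before* squaring. The error then becomes an orthogonal sum, with one term for each pair of rows, each pair of columns and each rectangle. Braverman et al. (2010, Section 4.1) used this grouping to estimate a norm with one bucket. Our addition is to keep the bucket collisions inside the coefficients. The sharp constant then comes from one small computation: the probability that both diagonals of a rectangle collide.

**Contributions**

- **A short proof.** We obtain the mean, the exact variance and the sharp bound from a single expansion (Proposition 1). The SDI guarantee follows in a few lines (Lemma 1). No result about sketches is imported.
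- **The full original statement.** We also recover optimality (Section 4) and the closed-form variance (Appendix B). The bound no longer depends on that closed form.
- **Higher orders.** The same argument gives the optimal constant for every tensor order and every $m$ (Appendix D). Nothing else depends on this extension.

## 2 Background

This section fixes the sketches and the influence scores. We write $[d]=\{1,\dots,d\}$, and use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean (Frobenius) inner product and norm. Buckets are indexed by $\mathbb Z_m$, and
$$\gamma=\#\{v\in\mathbb Z_m:2v=0\}$$
equals $2$ for even $m$ and $1$ for odd $m$.

**CountSketch and TensorSketch** A random function is *$r$-wise independent* if its values at any $r$ or fewer distinct points are independent and uniform. Take four mutually independent functions: 2-wise independent hashes $h_1:[d]\to\mathbb Z_m$ and $h_2:[d']\to\mathbb Z_m$, and 4-wise independent signs $s_1:[d]\to\{\pm1\}$ and $s_2:[d']\to\{\pm1\}$. For $x\in\mathbb R^d$, $X\in\mathbb R^{d\times d'}$ and $v\in\mathbb Z_m$, set
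$$\mathsf{CS}(x)_v=\sum_{i:\,h_1(i)=v}s_1(i)\,x_i,\qquad \mathsf{TS}(X)_v=\sum_{i,j:\,h_1(i)+h_2(j)=v}s_1(i)s_2(j)\,X_{ij}.$$
When $d'=1$, the map $\mathsf{TS}$ is $\mathsf{CS}$ followed by a cyclic shift and a global sign. Neither operation changes inner products, so it suffices to analyse $\mathsf{TS}$.

**Sketched SDI** Fix a training example, a test example, and $K$ checkpoints with learning rates $\eta_k\ge0$. At checkpoint $k$, let $\mathbf g_k$ be the training gradient with respect to the recurrent parameters. Let $\mathbf p_{k,t}$ be the contribution of loop step $t$ to the test gradient. Both consist of one vector or matrix block per parameter tensor, and we use no other property of them.

The map $\mathcal S$ sketches each block with its own independent copy of $\mathsf{CS}$ or $\mathsf{TS}$ and concatenates the results. The same $\mathcal S$ serves all checkpoints. The exact and sketched scores are
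$$\iota_{k,t}=\langle\mathbf g_k,\mathbf p_{k,t}\rangle,\qquad \tilde\iota_{k,t}=\langle\mathcal S\mathbf g_k,\mathcal S\mathbf p_{k,t}\rangle,$$
$$\mathcal I_t=\sum_{k=1}^K\eta_k\,\iota_{k,t},\qquad \tilde{\mathcal I}_t=\sum_{k=1}^K\eta_k\,\tilde\iota_{k,t}.$$

## 3 Orthogonal Decomposition of the Sketch Error

**Variance as a sum over rectangles** Fix $X,Y\in\mathbb R^{d\times d'}$ and put $A=XY^\top$ and $B=X^\top Y$. For a square matrix $M$, let
$$Q(M)=\sum_{i<i'}(M_{ii'}+M_{i'i})^2 .$$
A *rectangle* $R$ is a choice of rows $i<i'$ and columns $j<j'$. We give its two diagonals the weights
$$a_R=X_{ij}Y_{i'j'}+X_{i'j'}Y_{ij},\qquad b_R=X_{ij'}Y_{i'j}+X_{i'j}Y_{ij'}. \tag{1}$$

**Proposition 1.** For every $m\ge1$, the estimate $Z=\langle\mathsf{TS}(X),\mathsf{TS}(Y)\rangle$ has mean $\langle X,Y\rangle$ and variance
$$\operatorname{Var}Z=\frac{Q(A)+Q(B)}m+\sum_R\left(\frac{a_R^2+b_R^2}m+\frac{2\gamma\,a_Rb_R}{m^2}\right). \tag{2}$$
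In particular,
$$\operatorname{Var}Z\le\left(\frac6m+\frac{2\gamma}{m^2}\right)\|X\|^2\|Y\|^2. \tag{3}$$

*Proof.* Write
$$\sigma_{ii'}=s_1(i)s_1(i'),\qquad U_{ii'}=h_1(i)-h_1(i'),$$
$$\sigma'_{jj'}=s_2(j)s_2(j'),\qquad V_{jj'}=h_2(j)-h_2(j').$$
By definition of $\mathsf{TS}$,
$$Z=\sum_{i,i',j,j'}\sigma_{ii'}\sigma'_{jj'}\,X_{ij}Y_{i'j'}\,\mathbf 1[U_{ii'}+V_{jj'}=0].$$
Exchanging $i$ and $i'$ preserves $\sigma_{ii'}$ and negates $U_{ii'}$, while $\sigma_{ii}=1$ and $U_{ii}=0$. The same holds for columns. Collecting the terms with the same sign product therefore gives
$$\begin{aligned}
Z=\langle X,Y\rangle&+\sum_{i<i'}\sigma_{ii'}\,(A_{ii'}+A_{i'i})\,\mathbf 1[U_{ii'}=0]\\
&+\sum_{j<j'}\sigma'_{jj'}\,(B_{jj'}+B_{j'j})\,\mathbf 1[V_{jj'}=0]\\
&+\sum_R\sigma_{ii'}\sigma'_{jj'}\,\big(a_R\mathbf 1[U_{ii'}=-V_{jj'}]+b_R\mathbf 1[U_{ii'}=V_{jj'}]\big).
\end{aligned} \tag{4}$$

The variables $1$ and $\sigma_{ii'}$ $(i<i')$ are orthonormal, because the product of two different ones reduces to a product of $s_1$ at two or four distinct points. So are $1$ and $\sigma'_{jj'}$ $(j<j')$. Since $s_1$ and $s_2$ are independent, all the sign products $1,\sigma_{ii'},\sigma'_{jj'},\sigma_{ii'}\sigma'_{jj'}$ in (4) are orthonormal. Their coefficients depend only on $h_1,h_2$. Averaging over the signs first shows that $\mathbb EZ=\langle X,Y\rangle$, and that $\operatorname{Var}Z$ is the sum of the second moments of the coefficients in the three sums.

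For $i<i'$ and $j<j'$, the differences $U=U_{ii'}$ and $V=V_{jj'}$ are independent and uniform on $\mathbb Z_m$. Hence each event in (4) has probability $1/m$. The two events of a rectangle occur together exactly when $U=V$ and $2V=0$, which has probability $\gamma/m^2$. This proves (2).

Finally, $(x+y)^2\le2x^2+2y^2$ gives
$$Q(A)\le2\|A\|^2,\qquad Q(B)\le2\|B\|^2,\qquad \sum_R(a_R^2+b_R^2)\le2\sum_{i\ne i',\,j\ne j'}X_{ij}^2Y_{i'j'}^2 .$$
Since $\|A\|,\|B\|\le\|X\|\|Y\|$, each right-hand side is at most $2\|X\|^2\|Y\|^2$. Substituting into (2) and using $2a_Rb_R\le a_R^2+b_R^2$ yields (3). $\square$

The proof also explains the constant. Row pairs, column pairs and rectangles each contribute at most $2/m$. Simultaneous collisions on both diagonals add at most $2\gamma/m^2$.

**Error bounds** Summing over parameter blocks and checkpoints gives the guarantee for SDI.

**Lemma 1** (Kaissis et al., 2026). Let $m$ be even. For every checkpoint $k$ and step $t$,
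$$\mathbb E[\tilde\iota_{k,t}]=\iota_{k,t},\qquad \operatorname{Var}(\tilde\iota_{k,t})\le\left(\frac4{m^2}+\frac6m\right)\|\mathbf g_k\|^2\|\mathbf p_{k,t}\|^2,$$
and
$$\mathbb E\big[(\tilde{\mathcal I}_t-\mathcal I_t)^2\big]\le\left(\frac4{m^2}+\frac6m\right)\left(\sum_{k=1}^K\eta_k\|\mathbf g_k\|\,\|\mathbf p_{k,t}\|\right)^2 .$$

*Proof.* The two summations are carried out in Appendix C. $\square$

For odd $m$, the same proof gives $2/m^2$ in place of $4/m^2$.

## 4 Tightness

**Constant matrices** Let every entry of $X=Y$ be $1/\sqrt{dd'}$, so that $\|X\|=\|Y\|=1$. Put $\rho=1-1/d$ and $\rho'=1-1/d'$. The entries of $A$ are $1/d$ and those of $B$ are $1/d'$, so $Q(A)=2\rho$ and $Q(B)=2\rho'$. Each of the $\binom d2\binom{d'}2$ rectangles has $a_R=b_R=2/(dd')$. By (2),
$$\operatorname{Var}Z=\frac{2(\rho+\rho'+\rho\rho')}m+\frac{2\gamma\rho\rho'}{m^2}\;\longrightarrow\;\frac6m+\frac{2\gamma}{m^2}\qquad(d,d'\to\infty).$$
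This is the example of Kaissis et al. The matrix is a single outer product, so it has the form of a linear layer's gradient at one token and one step. Taking one block and one checkpoint shows that the factor cannot be lowered in either inequality of Lemma 1.

**The limit is necessary** Equality in (3) requires $X_{ij}Y_{i'j}=0$ for all $i,i',j$, by the estimate for the rectangles. Then $A=0$, and the estimate for $Q(A)$ is strict unless $X$ or $Y$ vanishes. For nonzero matrices the constant is therefore approached but never attained.

## 5 Discussion and future work

Expanding the sketch error in orthonormal sign products reduces its variance to a calculation on a single rectangle. The two independence assumptions have separate roles: 4-wise independence gives orthonormality, and 2-wise independence makes the hash differences uniform.

**Limitations** Like the original result, the argument controls second moments for inputs fixed independently of the sketch. It measures the error of the sketched score against the exact score, and does not address how well either predicts the effect of retraining.

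**Future Work** Formula (2) may help to determine the worst-case variance for fixed $d$ and $d'$. It would also be useful to know whether (4) gives sharp higher moments under stronger independence.

## A Extended Related Work

**Products of random signs** Estimating norms with 4-wise independent signs goes back to Alon et al. (1999). Indyk & McGregor (2008) studied products of two sign functions and introduced the idea of charging a rectangle to its diagonals. Braverman et al. (2010) corrected the constant in that analysis and treated any number of factors. Their equation (4.6) groups the error by sign product, and their Lemma 4.9 shows that the cross terms vanish. This is the closest precedent for our method: when $m=1$ and $X=Y$, our expansions in (4) and Appendix D reduce to theirs.

**Variance of TensorSketch** For tensors of order $p$, Avron et al. (2014) gave a second-moment bound of order $3^p/m$. Pham & Pagh (2025, Theorem 9) give the factor $(3^p-1)/m$ for tensor powers. Mazumder (2026, Theorem 4.4) obtains it for arbitrary tensors by classifying pairing patterns. At $p=2$ this factor is $8/m$. The sharp constant for even $m$, the closed form and the extremal example for it are due to Kaissis et al. (2026). The joint collision probability $\gamma/m^2$ also appears in their proof.

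**Dependence on the order** Ahle et al. (2020, Appendix A.3) use the all-ones vector to show that TensorSketch must depend exponentially on $p$. Sharma et al. (2026) obtain the factor $(2^{p+1}-2)/m$ for tensor powers with a modified, complex-valued construction. Appendix D shows that the ordinary real sketch has the same leading term, plus a correction of order $3^p/m^2$.

## B The Variance in Matrix Notation

This appendix converts (2) into the closed form of Kaissis et al. Define
$$\alpha=\sum_iA_{ii}^2,\qquad \beta=\sum_jB_{jj}^2,$$
$$r=\sum_{i,j,j'}X_{ij}^2Y_{ij'}^2,\qquad c=\sum_{i,i',j}X_{ij}^2Y_{i'j}^2,\qquad e=\sum_{i,j}X_{ij}^2Y_{ij}^2 .$$
In this notation, their four quantities are
$$\begin{aligned}
P_1&=\|A\|^2+\|B\|^2+2e, & N_1&=\alpha+\beta+r+c,\\
P_2&=P_1+2\operatorname{tr}(B^2)+\langle X,Y\rangle^2+\|X\|^2\|Y\|^2, & N_2&=N_1+2\alpha+2\beta .
\end{aligned}$$

**Lemma 2.** With $Z$ as in Proposition 1,
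$$\operatorname{Var}Z=\frac{P_2-N_2}m+\frac{\gamma\,(P_1-N_1)}{m^2}.$$

*Proof.* Define $a,b$ by (1) for all quadruples $(i,i',j,j')$. Multiplying out and summing over all of them gives
$$\sum a^2=2\|X\|^2\|Y\|^2+2\langle X,Y\rangle^2,\qquad \sum ab=2\|A\|^2+2\|B\|^2 .$$
If $i=i'$ or $j=j'$, then $a=b$. By inclusion–exclusion, these quadruples contribute $(2r+2\alpha)+(2c+2\beta)-4e=2N_1-4e$ to each sum. Exchanging the two rows or the two columns exchanges $a$ and $b$. The remaining quadruples therefore contribute $2\sum_R(a_R^2+b_R^2)$ and $4\sum_Ra_Rb_R$, respectively. Hence
$$\sum_R(a_R^2+b_R^2)=\|X\|^2\|Y\|^2+\langle X,Y\rangle^2+2e-N_1,\qquad 2\sum_Ra_Rb_R=P_1-N_1 .$$
Also $Q(A)=\|A\|^2+\operatorname{tr}(A^2)-2\alpha$ and $Q(B)=\|B\|^2+\operatorname{tr}(B^2)-2\beta$. The trace is invariant under cyclic shifts and transposition, so $\operatorname{tr}(A^2)=\operatorname{tr}(B^2)$. Substituting into (2) completes the proof. $\square$

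**Remark 1.** For even $m$, this is the formula derived in the proof of Lemma 4 of Kaissis et al. The printed statement of that lemma interchanges the coefficients $1/m$ and $2/m^2$. To confirm the order, let the only nonzero entries be $X_{11}=Y_{22}=1$. Then $P_2=1$ and $P_1=N_1=N_2=0$, while $Z$ is a signed collision indicator with variance $1/m$. The misprint does not affect their bound.

## C Proof of Lemma 1

Put $\kappa=6/m+2\gamma/m^2$, which equals $6/m+4/m^2$ for even $m$.

**Parameter blocks** Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be the blocks of $\mathbf g_k$ and $\mathbf p_{k,t}$, with vectors regarded as one-column matrices. Then $\tilde\iota_{k,t}$ is a sum of $n$ independent estimates, each covered by Proposition 1. Its mean is $\sum_q\langle X_q,Y_q\rangle=\iota_{k,t}$, and
$$\operatorname{Var}(\tilde\iota_{k,t})\le\kappa\sum_{q=1}^n\|X_q\|^2\|Y_q\|^2\le\kappa\,\|\mathbf g_k\|^2\|\mathbf p_{k,t}\|^2 .$$

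**Checkpoints** The triangle inequality in $L^2$ needs no independence, and gives
$$\big\|\tilde{\mathcal I}_t-\mathcal I_t\big\|_{L^2}\le\sum_{k=1}^K\eta_k\,\|\tilde\iota_{k,t}-\iota_{k,t}\|_{L^2}\le\sqrt\kappa\,\sum_{k=1}^K\eta_k\|\mathbf g_k\|\,\|\mathbf p_{k,t}\| .$$
Squaring proves the last claim. $\square$

## D Tensors of Higher Order

TensorSketch of order $p$ sends the entry $u\in[d_1]\times\dots\times[d_p]$ to bucket $\sum_qh_q(u_q)$ with sign $\prod_qs_q(u_q)$. The $2p$ functions are mutually independent, each $h_q$ is 2-wise independent, and each $s_q$ is 4-wise independent.

**Proposition 2.** For real tensors $X,Y$ of this shape, $Z=\langle\mathsf{TS}(X),\mathsf{TS}(Y)\rangle$ has mean $\langle X,Y\rangle$, and
$$\operatorname{Var}Z\le\left(\frac{2^{p+1}-2}m+\frac{\gamma\,(3^p-2^{p+1}+1)}{m^2}\right)\|X\|^2\|Y\|^2 .$$
For each $p$ and $m$, no smaller factor holds in all dimensions.

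*Proof.* By scaling, assume $\|X\|=\|Y\|=1$. For nonempty $J\subseteq[p]$, flatten the tensors into matrices $X_J,Y_J$ whose rows are indexed by the modes in $J$. Put $A^J=X_JY_J^\top$.

A *$J$-box* is a product of two-element sets $\{i_q,i_q'\}\subseteq[d_q]$, one for each $q\in J$. It has $n=2^{|J|-1}$ diagonals, meaning unordered pairs $D=\{x,y\}$ of opposite corners. Give $D$ the weight $w_D=A^J_{xy}+A^J_{yx}$, and let $E_D$ be the event $\sum_{q\in J}(h_q(x_q)-h_q(y_q))=0$. Grouping pairs of entries by the set $J$ of modes in which they differ gives
$$Z=\langle X,Y\rangle+\sum_{J\ne\emptyset}\ \sum_{J\text{-boxes}}\ \Big(\prod_{q\in J}s_q(i_q)s_q(i_q')\Big)\sum_Dw_D\mathbf 1[E_D].$$
As in Proposition 1, these sign products and the constant $1$ are orthonormal. This gives the mean, and the variance is the sum of the second moments of the inner sums.

Fix a box. The variables $U_q=h_q(i_q)-h_q(i_q')$ are independent and uniform. Each $E_D$ has the form $\sum_{q\in J}\varepsilon_qU_q=0$ with $\varepsilon\in\{\pm1\}^J$, so it has probability $1/m$.

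Two different diagonals have sign vectors $\varepsilon'\ne\pm\varepsilon$. Let $U$ and $V$ be the sums of $\varepsilon_qU_q$ over the modes where these vectors agree and disagree, respectively. Both sets of modes are nonempty, so $U$ and $V$ are independent and uniform. The two events are $U=-V$ and $U=V$, and their joint probability is again $\gamma/m^2$. Hence
$$\begin{aligned}
\mathbb E\Big(\sum_Dw_D\mathbf 1[E_D]\Big)^2&=\frac1m\sum_Dw_D^2+\frac\gamma{m^2}\sum_{D\ne D'}w_Dw_{D'}\\
&\le\left(\frac1m+\frac{(n-1)\gamma}{m^2}\right)\sum_Dw_D^2 .
\end{aligned} \tag{5}$$
Each pair $\{x,y\}$ is a diagonal of at most one $J$-box. The squared weights over all $J$-boxes therefore sum to at most $Q(A^J)\le2$. Thus $J$ contributes at most $2/m+(2^{|J|}-2)\gamma/m^2$. There are $2^p-1$ nonempty sets $J$, and $\sum_{J\ne\emptyset}2^{|J|}=3^p-1$, which gives the bound.

For optimality, take $X=Y$ constant. For each $J$ all weights are then equal, so (5) is an equality. The squared weights sum to $2\prod_{q\in J}(1-1/d_q)$, which tends to $2$ as all dimensions grow. $\square$
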